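# A Short Proof of Simons's Dual Results on Subdifferentials

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $g$ be a proper, convex, lower semicontinuous function on a real Banach space $E$. In [10], Simons showed that certain estimates for $\partial g$, which sharpen Rockafellar's maximal monotonicity theorem [8], remain true when $(E,g)$ and $(E^*,g^*)$ exchange roles. Applying the known estimates to $g^*$ does not suffice, since that produces points of $E^{**}$ where points of $E$ are wanted. His central dual result is [10, Theorem 4.1(b)]. We give a short proof of it, in its original generality, as Theorem 4.1(b) below.

The proof in [10] has three stages. It imports an inequality for directional derivatives of $g^*$ from an earlier variational argument [9], run in $E^*$. It converts this into an approximate subgradient by means of a theory of simultaneous almost minimization ([10, Lemmas 3.1 and 3.2, Corollary 3.4]). It then applies the Brøndsted–Rockafellar theorem [1] and estimates the errors. Another route, indicated in [10, Remark 4.2], passes through the bidual and a theorem of Gossez [3].

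We replace all three stages by Lemma 3.1, which is proved by applying Ekeland's principle and the sum rule to $g+c\|\cdot\|^2$ and completing a square. The statement of the lemma is symmetric in $E$ and $E^*$. The primal and dual halves of Theorem 4.1 therefore follow from it in the same way, each by one subgradient inequality. The second main dual result, [10, Theorem 4.5], is deduced in Theorem 4.2.

Quadratic perturbation is a well-established tool here. It underlies the proofs of maximal monotonicity by Marques Alves and Svaiter [5] and Simons [12]. The opening step of our Lemma 3.1 is the one used by Rășcanu [6, proof of Theorem 1], and essentially the same step appears in Simons and Wang [15, Theorem 3.2] and Simons [14, Lemma 2.13]. Also close is Simons's theory of negative alignment pairs ([11], [13, Section 11]), which gives almost oppositely aligned pairs whose norms have a prescribed limiting *ratio*. Theorem 4.1 requires control of their *size*. Our contribution is the observation that, if $c$ is chosen from a near-maximizer of the quotient in that theorem, the size is forced. We have not found this argument in the literature.

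Simultaneous almost minimization thus plays no part in our proofs of the dual results. It is of independent interest, however, and in Section 5 we obtain the most general result of [10] on that subject, [10, Theorem 5.1], from a single separation argument in a normed space.

## 2. Preliminaries

**Notation 2.1.** All spaces are real. For $f:E\to\mathbb R\cup\{\infty\}$, we put $\operatorname{dom}f:=\{x:f(x)<\infty\}$ and $f^*(x^*):=\sup_E(x^*-f)$. For proper convex $f$ and $\eta\ge0$, the relation $x^*\in\partial_\eta f(x)$ means that $f(x)+f^*(x^*)\le\langle x,x^*\rangle+\eta$, and $\partial f:=\partial_0f$. These definitions show that, if $z^*\in\partial f(z)$, then for all $y\in E$ and $y^*\in E^*$,
$$f(y)\ge f(z)+\langle y-z,z^*\rangle\quad\text{and}\quad f^*(y^*)\ge f^*(z^*)+\langle z,y^*-z^*\rangle.\tag{2.1}$$

Sections 3 and 4 rest on three classical facts, which can all be found in [16]. Here $E$ is a Banach space and $f$ is proper, convex and lower semicontinuous.

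* *Ekeland's principle* [2]. If $f$ is bounded below and $\eta>0$, then there is $z\in\operatorname{dom}f$ that minimizes $f+\eta\|\cdot-z\|$.
* *The sum rule* [7]. If $k:E\to\mathbb R$ is convex and continuous, then $\partial(f+k)=\partial f+\partial k$.
* *The Fenchel–Moreau theorem.* For all $x\in E$, $f(x)=\sup_{x^*\in E^*}\big(\langle x,x^*\rangle-f^*(x^*)\big)$. In particular, $f$ has a continuous affine minorant.

We also use two standard computations. Subgradients of $\eta\|\cdot-z\|$ have norm at most $\eta$. If $c>0$, every subgradient $w^*$ of $c\|\cdot\|^2$ at $z$ satisfies $\|w^*\|=2c\|z\|$ and $\langle z,w^*\rangle=2c\|z\|^2$.

## 3. A self-dual lemma

The idea of the lemma is visible when there are no error terms. If $\delta=0$ and $\langle z,z^*\rangle=-\|z\|\|z^*\|$, the inequality in (3.1) below reads $(\|z\|-a)(\|z^*\|-b)\le0$. If also $\|z\|/a=\|z^*\|/b$, this forces $\|z\|=a$ and $\|z^*\|=b$.

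**Lemma 3.1.** *Let $E$ be a Banach space and $g:E\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous. Let $a,b>0$, $\varepsilon\in(0,1)$ and $\delta:=\varepsilon^2/16$. Assume that*
$$z^*\in\partial g(z)\quad\Longrightarrow\quad b\|z\|+a\|z^*\|+\langle z,z^*\rangle\ge(1-\delta)ab.\tag{3.1}$$
*Then there are $z\in E$ and $z^*\in\partial g(z)$ with*
$$\|z\|\le(1+\varepsilon)a,\qquad\|z^*\|\le(1+\varepsilon)b,\qquad-\langle z,z^*\rangle\ge(1-\varepsilon)\max\{b\|z\|,\,a\|z^*\|\}>0.\tag{3.2}$$

**Proof.** Since $g$ has a continuous affine minorant, $g+\frac b{2a}\|\cdot\|^2$ is bounded below. By Ekeland's principle, some $z$ minimizes $g+\frac b{2a}\|\cdot\|^2+b\delta\|\cdot-z\|$. Put $r:=\|z\|/a$. The sum rule gives $0=z^*+w^*+e^*$, where
$$z^*\in\partial g(z),\qquad\|w^*\|=br,\qquad\langle z,w^*\rangle=abr^2,\qquad\|e^*\|\le b\delta.$$
Hence
$$\|z\|=ar,\qquad\|z^*\|\le b(r+\delta),\qquad-\langle z,z^*\rangle\ge ab\,r(r-\delta).\tag{3.3}$$
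Substituting (3.3) in (3.1) and dividing by $ab$, we get $1-\delta\le r+(r+\delta)-r(r-\delta)$, that is,
$$(r-1)^2\le\delta(2+r).$$
Thus $s:=|r-1|$ satisfies $s(s-\delta)\le3\delta$. It follows that $s<\varepsilon/2$, for otherwise $s(s-\delta)\ge\frac\varepsilon2\cdot\frac{7\varepsilon}{16}>3\delta$. Consequently
$$1-\varepsilon<r-2\delta<r+\delta<1+\varepsilon.$$
Since $r(r-\delta)\ge(r-2\delta)(r+\delta)$, (3.3) now gives
$$-\langle z,z^*\rangle\ge(1-\varepsilon)\,ab(r+\delta)>0.$$
Both $b\|z\|$ and $a\|z^*\|$ are at most $ab(r+\delta)$, and (3.2) follows. □

## 4. The primal and dual theorems

**Theorem 4.1** ([10, Theorem 4.1]). *Let $E$ be a Banach space, $g:E\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous, $\lambda\in\mathbb R$ and $\varepsilon\in(0,1)$.*

(a) *If $q\in E$ and $\inf_Eg<\lambda<g(q)\le\infty$, then*
$$K:=\sup\left\{\frac{\lambda-g(y)}{\|q-y\|}:y\in E,\ g(y)<\lambda\right\}\in(0,\infty),$$
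*and there are $z\in E$ and $z^*\in\partial g(z)$ with*
$$z\ne q,\qquad\|z^*\|\le(1+\varepsilon)K,\qquad\langle q-z,z^*\rangle\ge(1-\varepsilon)K\|q-z\|.$$

(b) *If $q^*\in E^*$ and $\inf_{E^*}g^*<\lambda<g^*(q^*)\le\infty$, then*
$$K^*:=\sup\left\{\frac{\lambda-g^*(y^*)}{\|q^*-y^*\|}:y^*\in E^*,\ g^*(y^*)<\lambda\right\}\in(0,\infty),$$
*and there are $z\in E$ and $z^*\in\partial g(z)$ with*
$$z^*\ne q^*,\qquad\|z\|\le(1+\varepsilon)K^*,\qquad\langle z,q^*-z^*\rangle\ge(1-\varepsilon)K^*\|q^*-z^*\|.$$

**Proof.** Let $\delta:=\varepsilon^2/16$. We begin with the dual statement.

(b) Replacing $g$ by $g-q^*$, we may assume that $q^*=0$. The set defining $K^*$ is nonempty and consists of positive numbers, so $K^*>0$. Since $\lambda<g^*(0)=-\inf_Eg$, there is $u\in E$ with $g(u)<-\lambda$. For every $y^*\in E^*$,
$$\lambda-g^*(y^*)\le\lambda+g(u)-\langle u,y^*\rangle\le\|u\|\|y^*\|,$$
so $K^*<\infty$. The definition of $K^*$ now gives $\lambda-g^*\le K^*\|\cdot\|$ on all of $E^*$.

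Choose $y^*\ne0$ with $\lambda-g^*(y^*)>(1-\delta)K^*\|y^*\|$, and put $a:=K^*$ and $b:=\|y^*\|$. Whenever $z^*\in\partial g(z)$, (2.1) yields
$$(1-\delta)ab<\lambda-g^*(y^*)\le\lambda-g^*(z^*)+\langle z,z^*-y^*\rangle\le a\|z^*\|+b\|z\|+\langle z,z^*\rangle.$$
So Lemma 3.1 applies, and (3.2) contains the assertion. In particular, $z^*\ne0$ because $\langle z,z^*\rangle<0$.

(a) Replacing $g$ by $g(\cdot+q)$, we may assume that $q=0$. Again $K>0$. The Fenchel–Moreau theorem provides $u^*\in E^*$ with $g^*(u^*)<-\lambda$, whence $\lambda-g\le\|u^*\|\|\cdot\|$. Thus $K<\infty$, and $\lambda-g\le K\|\cdot\|$ on $E$.

Choose $y\ne0$ with $\lambda-g(y)>(1-\delta)K\|y\|$, and put $a:=\|y\|$ and $b:=K$. Whenever $z^*\in\partial g(z)$, (2.1) yields
$$(1-\delta)ab<\lambda-g(y)\le\lambda-g(z)+\langle z-y,z^*\rangle\le b\|z\|+a\|z^*\|+\langle z,z^*\rangle,$$
and Lemma 3.1 again gives the assertion. □

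As in [10], the quantitative forms of maximal monotonicity are obtained by letting $\lambda$ increase.

**Theorem 4.2** ([10, Theorem 4.5]). *Let $E$ be a Banach space, $h:E\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous, $q\in E$ and $q^*\in E^*\setminus\partial h(q)$. Put*
$$D:=\inf_{y\in\operatorname{dom}h\setminus\{q\}}\frac{h(y)-h(q)-\langle y-q,q^*\rangle}{\|y-q\|},\qquad D^*:=\inf_{y^*\in\operatorname{dom}h^*\setminus\{q^*\}}\frac{h^*(y^*)-h^*(q^*)-\langle q,y^*-q^*\rangle}{\|y^*-q^*\|}.$$
*Then $D,D^*\in[-\infty,0)$. There is a sequence of pairs $z_n\in E$, $z_n^*\in\partial h(z_n)$ with*
$$z_n\ne q,\qquad z_n^*\ne q^*,\qquad\frac{\langle z_n-q,z_n^*-q^*\rangle}{\|z_n-q\|\|z_n^*-q^*\|}\to-1\tag{4.1}$$
*and $\|z_n^*-q^*\|\to-D$. There is also a sequence of such pairs satisfying* (4.1) *and $\|z_n-q\|\to-D^*$.*

**Proof.** Replacing $h$ by $h(\cdot+q)-q^*$, we may assume that $q=0$ and $q^*=0$. Then $h(0)+h^*(0)>0$, and so, by the Fenchel–Moreau theorem, $\inf h^*=-h(0)<h^*(0)$. This shows that $D^*<0$.

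Choose real numbers $\lambda_n\uparrow h^*(0)$ with $\inf h^*<\lambda_n<h^*(0)$. The corresponding constants $K_n^*$ of Theorem 4.1(b) satisfy
$$K_n^*\uparrow\sup\left\{\frac{h^*(0)-h^*(y^*)}{\|y^*\|}:h^*(y^*)<h^*(0)\right\}=-D^*.$$
With $\varepsilon_n:=1/(n+1)$, that theorem gives $z_n\in E$ and nonzero $z_n^*\in\partial h(z_n)$ such that
$$0<(1-\varepsilon_n)K_n^*\le\frac{-\langle z_n,z_n^*\rangle}{\|z_n^*\|}\le\|z_n\|\le(1+\varepsilon_n)K_n^*.\tag{4.2}$$
Hence $z_n\ne0$ and $\|z_n\|\to-D^*$. The ratio of the two middle terms of (4.2) tends to $1$, which gives (4.1).

For $D$, start from $\inf h=-h^*(0)<h(0)$ and argue identically with Theorem 4.1(a), interchanging $z_n$ and $z_n^*$ in (4.2). □

**Remark 4.3.** By (2.1), $\langle z-q,z^*-q^*\rangle\ge D^*\|z^*-q^*\|$ whenever $z^*\in\partial h(z)$ and $z^*\ne q^*$. By (4.2), the constant $D^*$ cannot be increased. The same holds with $D$ and $\|z-q\|$, for $z\neq q$. These are the two formulas of [10, Corollary 4.4].

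**Remark 4.4.** In [10, Remark 4.8], Simons asks whether $\inf_{E^*}(g^*+\|\cdot\|)>-\infty$ guarantees, for each $\varepsilon>0$, a pair $z^*\in\partial g(z)$ with $\|z\|\le1+\varepsilon$ and $-\langle z,z^*\rangle\ge(1-\varepsilon)\|z^*\|$. Rescaling the example of [10, Remark 4.9] shows that the answer is negative in every nonreflexive Banach space.

Indeed, James's theorem [4] gives $t^*\in E^*$ that does not attain its norm on the closed unit ball. Let $g:=t^*$ on the closed ball of radius $\frac12$ about $0$, and $g:=\infty$ elsewhere. Then $g^*=\frac12\|\cdot-t^*\|\ge0$. Since $g$ has no minimizer, every $z^*\in\partial g(z)$ is nonzero. So, for $\varepsilon<\frac12$,
$$-\langle z,z^*\rangle\le\tfrac12\|z^*\|<(1-\varepsilon)\|z^*\|.$$

## 5. Simultaneous almost minimization by one separation

In this section $E$ is any normed space. For nonempty $C\subset E$, let $d_C$ be the distance to $C$ and $\sigma_C(w^*):=\sup_Cw^*$. The symbol $+_e$ denotes inf-convolution, with the convention that $-\infty+\infty=\infty$. If $\varphi$ is convex and finite at $x$, its directional derivative is
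$$\mathrm d^+\varphi(x)(v)=\inf_{\theta>0}\frac{\varphi(x+\theta v)-\varphi(x)}{\theta}.$$

The next theorem is [10, Theorem 5.1]. Our convention lets us omit the assumption made there that the directional derivative never equals $-\infty$. The proof is the classical Lagrange multiplier argument, applied to the nonnegative functions used in [10, Lemma 3.1].

**Theorem 5.1.** *For $i=1,\dots,m$, let $f_i:E\to\mathbb R\cup\{\infty\}$ be proper and convex and $x_i^*\in\operatorname{dom}f_i^*$. Put $F:=\sum_if_i$, $X^*:=\sum_ix_i^*$ and $\tau:=\sum_if_i^*(x_i^*)$, and assume that $F^*(X^*)\ge\tau$. Let $\alpha_1,\dots,\alpha_n\in\mathbb R$, let $u_1^*,\dots,u_n^*\in E^*$, and let $C_1,\dots,C_p\subset E$ be nonempty and convex. The following are equivalent.*

(i) *For each $\eta>0$, some $x\in E$ satisfies $x_i^*\in\partial_\eta f_i(x)$, $\langle x,u_j^*\rangle\ge\alpha_j-\eta$ and $d_{C_k}(x)\le\eta$ for all $i,j,k$.*

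(ii) *For all $\mu\in[0,\infty)^n$ and $w_1^*,\dots,w_p^*\in E^*$,*
$$F^*\Big(X^*+\sum_j\mu_ju_j^*-\sum_kw_k^*\Big)+\sum_k\sigma_{C_k}(w_k^*)\ge F^*(X^*)+\sum_j\mu_j\alpha_j.$$

(iii) *For all $\mu\in[0,\infty)^n$,*
$$\big(\mathrm d^+F^*(X^*)+_e\sigma_{C_1}+_e\cdots+_e\sigma_{C_p}\big)\Big(\sum_j\mu_ju_j^*\Big)\ge\sum_j\mu_j\alpha_j.$$

(iv) *For all $\mu\in[0,\infty)^n$,*
$$\big(F^*+_e\sigma_{C_1}+_e\cdots+_e\sigma_{C_p}\big)\Big(X^*+\sum_j\mu_ju_j^*\Big)\ge\tau+\sum_j\mu_j\alpha_j.$$

**Proof.** Let $g_i:=f_i-x_i^*+f_i^*(x_i^*)\ge0$ and $G:=\sum_ig_i=F-X^*+\tau$. Then $x_i^*\in\partial_\eta f_i(x)$ exactly when $g_i(x)\le\eta$. From $G\ge0$ we get $F^*(X^*)\le\tau$. Hence $F^*(X^*)=\tau$, and in particular $F$ is proper.

Writing out the inf-convolution shows that (iv) is (ii). In (ii), only those $w_k^*$ with $\sigma_{C_k}(w_k^*)<\infty$ matter. Replace $(\mu,w^*)$ there by $(\theta\mu,\theta w^*)$, subtract $F^*(X^*)$ and divide by $\theta$. Requiring the resulting inequality for every $\theta>0$ is precisely (iii). So (ii), (iii) and (iv) are equivalent.

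Now consider the nonempty convex subset of $\mathbb R\times\mathbb R^n\times E^p$ given by
$$S:=\big\{(t,s,x-c_1,\dots,x-c_p):\ x\in\operatorname{dom}F,\ \ t\ge G(x),\ \ s_j\ge\alpha_j-\langle x,u_j^*\rangle,\ \ c_k\in C_k\big\}.$$
Since $0\le g_i\le G\le m\max_ig_i$, condition (i) says that $0\in\overline S$. Every continuous linear functional on the product space has the form
$$\Lambda(t,s,y)=\theta t+\sum_j\mu_js_j+\sum_k\langle y_k,w_k^*\rangle.$$
When $\theta=1$ and $\mu\ge0$, we have
$$\inf_S\Lambda=\tau+\sum_j\mu_j\alpha_j-F^*\Big(X^*+\sum_j\mu_ju_j^*-\sum_kw_k^*\Big)-\sum_k\sigma_{C_k}(w_k^*).$$
So (ii) says that $\inf_S\Lambda\le0$ for all such $\Lambda$. This certainly holds if $0\in\overline S$.

If $0\notin\overline S$, the Hahn–Banach separation theorem gives $\Lambda$ with $\inf_S\Lambda>0$. Since $t$ and the $s_j$ can be increased freely within $S$, we have $\theta\ge0$ and $\mu\ge0$. Since $t\ge0$ on $S$, the infimum stays positive when $\theta$ is replaced by $\theta+1$. Dividing the new functional by $\theta+1$, we see that (ii) fails. □

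**Remark 5.2.** The case $p=1$, $C_1=E$ of (iv)$\Rightarrow$(i) is [10, Lemma 3.2]. The hypothesis of that lemma, taken at $\mu=0$, supplies the inequality $F^*(X^*)\ge\tau$.

## References

[1] A. Brøndsted, R. T. Rockafellar: On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965), 605–611.

[2] I. Ekeland: On the variational principle, J. Math. Anal. Appl. 47 (1974), 324–353.

[3] J.-P. Gossez: Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs, J. Math. Anal. Appl. 34 (1971), 371–395.

[4] R. C. James: Characterizations of reflexivity, Studia Math. 23 (1964), 205–216.

[5] M. Marques Alves, B. F. Svaiter: A new proof for maximal monotonicity of subdifferential operators, J. Convex Anal. 15 (2008), 345–348.

[6] A. Rășcanu: On the maximal monotonicity of subdifferential operators, arXiv:1910.03847.

[7] R. T. Rockafellar: Extension of Fenchel's duality theorem for convex functions, Duke Math. J. 33 (1966), 81–89.

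[8] R. T. Rockafellar: On the maximal monotonicity of subdifferential mappings, Pacific J. Math. 33 (1970), 209–216.

[9] S. Simons: Swimming below icebergs, Set-Valued Anal. 2 (1994), 327–337.

[10] S. Simons: Simultaneous almost minimization of convex functions and duals of results related to maximal monotonicity, J. Convex Anal. 2 (1995), 359–373.

[11] S. Simons: Maximal monotone multifunctions of Brøndsted–Rockafellar type, Set-Valued Anal. 7 (1999), 255–294.

[12] S. Simons: A new proof of the maximal monotonicity of subdifferentials, J. Convex Anal. 16 (2009), 165–168.

[13] S. Simons: "Densities" and maximal monotonicity I, arXiv:1407.1100.

[14] S. Simons: Quasidense monotone multifunctions, arXiv:1612.02500.

[15] S. Simons, X. Wang: Weak subdifferentials, $r_L$-density and maximal monotonicity, arXiv:1412.4386.

[16] C. Zălinescu: Convex Analysis in General Vector Spaces, World Scientific, 2002.
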